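# The price of association in ordinal comparison

Claude

*Autonomous unpublished manuscript*

## Résumé

Nous comparons la probabilité d'erreur d'une comparaison ordinale lorsque les estimateurs sont associés à celle obtenue par des simulations indépendantes. Parmi les objectifs connexes, seuls ceux que définit un ordre partiel garantissent un rapport borné. Pour les objectifs relâchés usuels, nous déterminons la perte maximale en vitesse de convergence.

## Abstract

Let $P$ be the error probability of an ordinal comparison whose performance estimates are associated, and let $P^\circ$ be its value when the same systems are simulated independently. We compare the two for arbitrary marginal distributions, simulation times and numbers of designs.

If the goal is to respect a partial order, then $P\le 11P^\circ$, and $P\le(e+o(1))P^\circ$ uniformly as $P^\circ\to0$. For exact selection of the $m$ best designs, $P\le eP^\circ$. The constant $e$ is optimal. No other goal that is connected under adjacent transpositions admits any constant.

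For the relaxed goal that at least $r$ of the observed top $k$ designs be among the true top $m$, the worst-case ratio of the two exponential convergence rates is exactly $1/\max(m-r+1,\,k-r+1)$. Hence an open problem of Xie has a positive answer when $r=k=m$ and a negative answer in every other nontrivial case. The expected symmetric difference between the selected set and the good set is nevertheless always at most 26 times its value under independence.

## 1. Introduction

Ordinal optimization [11] ranks candidate designs from short simulation runs. The probability of a wrong ranking often decreases exponentially with the run length [6, 17]. Two devices are used to reduce it further. The designs are simulated with common random numbers, and the goal is relaxed from finding the best design to retaining some good ones.

It is widely believed that the positive dependence created by the first device can only help. The evidence is of three kinds.

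1. (Experiments) Deng, Ho and Hu [8] give arguments and numerical evidence that correlated estimation errors favour the identification of good designs.

2. (Convergence rates) Glasserman and Vakili [10] give conditions under which Markov chains driven by a standard clock are associated. They show that association improves the asymptotic comparison of two chains. Dai and Chen [7] obtain an improvement of the rate from positive quadrant dependence, and show by examples that not every kind of positive dependence helps. Xie [17, Property 4.2] proves that association cannot lower the Chernoff exponent for selecting the single best design. He reports numerical support for the same statement with relaxed goals, and calls its proof an important open problem [17, Remark 4.2].

3. (Finite runs) The usual guarantees under common random numbers rest on the Bonferroni inequality or on a special covariance structure [14]. Even for two variables, positive dependence does not order the probability that one exceeds the other against its value under independence [13].

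This paper determines how much association can cost. We write $P$ and $P^\circ$ for the error probabilities with associated and with independent estimates. The contributions are as follows.

1. For exact top-$m$ selection, $P\le eP^\circ$. For every goal defined by a partial order, $P\le 11P^\circ$ and $P\le(e+o(1))P^\circ$ as $P^\circ\to0$. These bounds are uniform in the time, the marginals, the order and the number of designs. The constant $e$ cannot be reduced for any nonempty order.

2. Among goals connected under adjacent transpositions, partial orders are the only ones with such a bound. For every other one, $P=\sqrt{P^\circ}$ occurs with $P^\circ$ arbitrarily small.

3. For a nontrivial relaxed goal $(r,k,m)$, let $s=\max(m-r+1,k-r+1)$. We find the largest $P$ compatible with a given $P^\circ$, up to a factor depending only on $s$. The worst-case ratio of the rates is $1/s$, which settles Xie's problem. For nondegenerate Gaussian estimates, we also characterize the covariance matrices that preserve the rate for all means and all relaxed goals.

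4. The belief is correct for expected misalignment, up to an absolute constant. Pairwise positive quadrant dependence suffices for this.

Comparisons with the independent case that are free of the dimension are known for maxima [5] and for the Simes test under negative dependence [4]. The factor $e$ in Lemma 3.1 is akin to the one that appears when tail bounds are derived from convex order [1]. We have not found the inequalities below in these works or elsewhere.

Section 2 sets up the problem. Section 3 treats partial order goals and Section 4 proves the converse. Section 5 concerns goal relaxation, and Section 6 expected misalignment.

## 2. Goals and error probabilities

There are $N$ designs, with performance measures $J_1>\dots>J_N$. At time $t$ their estimates form a real random vector $L=(L_1,\dots,L_N)$. The observed ranking lists the designs by decreasing estimate, with ties broken uniformly at random. The vector $L^\circ$ has independent coordinates and the same marginals as $L$.

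A *goal* is a nonempty set $\mathcal G$ of rankings. Let $P$ and $P^\circ$ be the probabilities that the rankings of $L$ and $L^\circ$ fall outside $\mathcal G$. The *convergence rates* are
$$H=\liminf_{t\to\infty}-\tfrac1t\log P,\qquad H^\circ=\liminf_{t\to\infty}-\tfrac1t\log P^\circ .$$
Except in statements about rates, $t$ is fixed and plays no role.

**Partial order goals.** Let $\succ$ be a strict partial order on the designs. A pair $i\succ j$ is *violated* if $j$ is ranked above $i$. The goal of $\succ$ is that no pair be violated. Examples are exact selection of the top $m$ designs, sorting the top $m$, and grouping all designs into quality classes.

**Relaxed goals.** For $1\le r\le\min(k,m)$, the goal $(r,k,m)$ requires at least $r$ of the designs $1,\dots,m$ among the observed top $k$. Put
$$p=m-r+1,\qquad q=k-r+1,\qquad s=\max(p,q).$$
We assume $q\le N-m$, since otherwise no error is possible. Let $a$ be the $p$-th smallest of $L_1,\dots,L_m$, and $b$ the $q$-th largest of $L_{m+1},\dots,L_N$. When $a\ne b$, an error occurs exactly if $a<b$. Note that $s=1$ if and only if $r=k=m$.

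**Dependence.** The vector $L$ is *associated* if $\operatorname{Cov}(f(L),g(L))\ge0$ for all bounded nondecreasing $f,g$. It is enough to check this for indicators. Independent variables are associated, and association is preserved by nondecreasing maps and by joining independent families [9].

A pair $(X,Y)$ is *positively quadrant dependent* (PQD) if
$$\mathbb P[X\le x,\ Y>y]\le\mathbb P[X\le x]\,\mathbb P[Y>y]\quad\text{for all }x,y .$$
Any two nondecreasing functions of an associated vector are PQD.

**Remark 2.1.** In proving upper bounds we assume that $L$ has an everywhere positive density. To justify this, add $\delta\xi$ to $L$ and to $L^\circ$, where $\xi$ is an independent standard normal vector. This preserves association and the PQD property of pairs. As $\delta\downarrow0$, the ranking converges almost surely to the original ranking with ties broken by $\xi$. All our bounds pass to this limit.

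## 3. Partial order goals

### 3.1. A quadrant inequality

**Lemma 3.1.** *If $(X,Y)$ is PQD and $(X^\circ,Y^\circ)$ is its independent version, then*
$$\mathbb P[X\le Y]\le e\,\mathbb P[X^\circ\le Y^\circ].$$

*Proof.* Let $F$ be the distribution function of $X$, and put $U=F(X)$ and $W=F(Y)$. Then $U>0$ almost surely and $\mathbb P[U\le u]\le u$. If $X\le Y$, every $z\in[U/e,U]$ satisfies $U\le ez$ and $W\ge z$. This interval has measure one for $dz/z$. Therefore
$$\mathbb P[X\le Y]\le\int_0^1\mathbb P[U\le ez,\ W\ge z]\,\frac{dz}z\le e\int_0^1\mathbb P[W\ge z]\,dz=e\,\mathbb E F(Y).$$
Finally, $\mathbb EF(Y)=\mathbb P[X^\circ\le Y^\circ]$. ∎

Call $D\subset(0,1)^2$ a *down-set* if it is stable under decreasing either coordinate, and write $|D|$ for its area. If $U,V$ are uniform and $(U,-V)$ is PQD, then
$$\mathbb P[(U,V)\in D]\le e|D|.\tag{1}$$
This is Lemma 3.1 with $X=U$ and $Y$ the length of the section of $D$ at height $V$.

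**Theorem 3.1.** *If $Z$ is associated and $I,K$ are disjoint nonempty index sets, then*
$$\mathbb P\Big[\min_{i\in I}Z_i\le\max_{j\in K}Z_j\Big]\le e\,\mathbb P\Big[\min_{i\in I}Z_i^\circ\le\max_{j\in K}Z_j^\circ\Big].\tag{2}$$
*In particular, $P\le eP^\circ$ for the goal $(m,m,m)$ whenever $L$ is associated.*

*Proof.* The minimum and the maximum form a PQD pair. By Lemma 3.1 we may make them independent at the cost of a factor $e$. Association gives
$$\mathbb P\big[\min_IZ_i>x\big]\ge\prod_I\mathbb P[Z_i>x],\qquad \mathbb P\big[\max_KZ_j\le x\big]\ge\prod_K\mathbb P[Z_j\le x].$$
Passing to $Z^\circ$ thus makes the minimum stochastically smaller and the maximum stochastically larger. ∎

**Remark 3.1.** A run length that achieves error $\alpha/e$ for exact selection under independent sampling therefore achieves error $\alpha$ under every associated coupling. This requires neither normality nor a correction for the number of comparisons.

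### 3.2. General partial orders

A union bound over the pairs $i\succ j$ is too weak, because one poor estimate can violate many pairs. We charge each violation to one of its two designs, in such a way that double charges are rare under independence.

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every partial order goal and every associated $L$,*
$$P\le 11P^\circ,\qquad\text{and}\qquad P\le eP^\circ\Big(1+\frac{C}{\log(1/P^\circ)}\Big)\quad\text{if }0<P^\circ<1 .$$

*Proof.* Assume that the order is nonempty and that $\varepsilon=P^\circ<1$. Below, $i$ ranges over the nonminimal designs and $j$ over the nonmaximal ones.

*Step 1: separating the two roles of a design.* Let $X_v,Y_v$, for $1\le v\le N$, be $2N$ independent variables, with $X_v$ and $Y_v$ distributed as $L_v$. We claim that
$$\mathbb P[X_i<Y_j\text{ for some }i\succ j]\le\varepsilon.\tag{3}$$
Replace $L_v^\circ$ by $(X_v,Y_v)$ one index at a time. Given the other variables, the indicator of no violation is $f(L_v^\circ)g(L_v^\circ)$, with $f$ nondecreasing and $g$ nonincreasing. The replacement turns it into $f(X_v)g(Y_v)$. By Chebyshev's inequality for monotone functions, its expectation does not decrease. This proves (3).

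*Step 2: thresholds.* Put $g_i(x)=\mathbb P[\max_{j\prec i}Y_j>x]$. For $0<\eta<1$, define $\tau_i$ by $g_i(\tau_i)=\eta$, and set
$$h=h(\eta)=\sum_i\mathbb P[X_i<\tau_i],\qquad\bar\eta=-\log(1-\eta).$$
By independence,
$$\sum_{j\prec i}\mathbb P[Y_j>\tau_i]\le\bar\eta.\tag{4}$$
Given $X$, the event in (3) has probability at least $M=\max_ig_i(X_i)$. Hence $\mathbb EM\le\varepsilon$. Since $\mathbb P[M>\eta]\ge1-e^{-h(\eta)}$, we obtain
$$\int_0^1\big(1-e^{-h(\eta)}\big)\,d\eta\le\varepsilon.\tag{5}$$

Define the events
$$A_i=\{X_i<\tau_i,\ X_i<\max_{j\prec i}Y_j\},\qquad B_j=\{\tau_i\le X_i<Y_j\text{ for some }i\succ j\}.$$
Let $T$ count how many of them occur, and let $S=\mathbb ET$.

*Step 3: the associated system.* If $L$ violates a pair, then one of the events
$$\Big\{L_i\le\max_{j\prec i}(L_j\wedge\tau_i)\Big\},\qquad\Big\{\min_{i\succ j}(L_i\vee\tau_i)\le L_j\Big\}$$
occurs. Inequality (2) applies to each of them. Under independence, the first has probability $\mathbb P[A_i]$. The second has probability at most
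$$\mathbb P[B_j]+\sum_{i\succ j}\mathbb P[X_i<\tau_i]\,\mathbb P[Y_j>\tau_i].$$
Summing and using (4) gives
$$P\le e(S+h\bar\eta).\tag{6}$$

*Step 4: the second moment of $T$.* Let $E$ be one of the events $A_{i'}$ with $i'\ne i$, or one of the events $B_j$. On $\{X_i<\tau_i\}$, the event $E$ coincides with a subevent of $E$ that does not involve $X_i$. Thus $\mathbb P[A_i\cap E]\le\mathbb P[X_i<\tau_i]\,\mathbb P[E]$. Ordered pairs containing an event $A_i$ therefore contribute at most $2hS$ to $\mathbb E[T(T-1)]$.

For the other pairs, let $\tilde X_i=X_i$ if $X_i\ge\tau_i$, and $\tilde X_i=+\infty$ otherwise. Call $i\succ j$ a witness of $B_j$ if $\tilde X_i<Y_j$. On $B_j$, condition on $Y_j$, on the witness $i$ of smallest index, and on $X_i$. The remaining variables stay independent. Some of the $\tilde X_l$ are now conditioned to be at least $Y_j$, which makes them stochastically larger, and the other variables keep their laws.

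For $j'\ne j$, the conditional probability that $B_{j'}$ has a witness other than $i$ is consequently at most $\mathbb P[B_{j'}]$. The conditional expected number of $j'\neq j$ with witness $i$ is at most $\bar\eta$, by (4). These pairs contribute at most $S(S+\bar\eta)$. Altogether,
$$\mathbb ET^2\le S(1+2h+\bar\eta+S).$$
By (3) and the Cauchy–Schwarz inequality, $\varepsilon\ge\mathbb P[T>0]\ge S/(1+2h+\bar\eta+S)$. Solving for $S$ and inserting the result in (6),
$$P\le e\left(\frac{\varepsilon(1+2h+\bar\eta)}{1-\varepsilon}+h\bar\eta\right).\tag{7}$$

*Step 5: choice of $\eta$.* For the first bound we may assume $\varepsilon<1/11$. Take $\eta=1/2$. Since $h(\cdot)$ is nonincreasing, (5) gives $h\le-\log(1-2\varepsilon)\le2.21\,\varepsilon\le0.201$. Then (7) yields $P\le e(2.31+1.54)\varepsilon<11\varepsilon$.

For the second bound we may assume that $\varepsilon$ is below an absolute constant, because the first bound covers the other values. The interval $[\varepsilon^{2/3},\varepsilon^{1/3}]$ has measure $\frac13\log(1/\varepsilon)$ for $d\eta/\eta$. By (5), it contains a point with
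$$\eta\big(1-e^{-h(\eta)}\big)\le\frac{3\varepsilon}{\log(1/\varepsilon)}.$$
At this point $h$ and $\bar\eta$ are $O(\varepsilon^{1/3})$, and $h\bar\eta=O(\varepsilon/\log(1/\varepsilon))$. All constants are absolute, so (7) completes the proof. ∎

### 3.3. Optimality of the constant

**Theorem 3.3.** *For every nonempty partial order and every $c<e$, there are associated vectors with $P>cP^\circ$ and with $P^\circ>0$ arbitrarily small.*

*Proof.* Fix $\ell>0$ and take $\kappa>0$ small. Give $(X,Y)$ the following law on the extended plane:

- mass $\kappa e^z\,dz$ at $(z,-\infty)$, for $z\le\ell$;
- mass $\kappa e^{-z}\,dz$ at $(+\infty,z)$, for $z\ge-\ell$;
- the mass not otherwise assigned at $(+\infty,-\infty)$;
- mass $e\kappa^2\,dz$ at $(z,z)$, for $|z|\le\ell$.

In the coordinatewise order, the first three parts lie on one chain $\Gamma_1$ and the fourth lies on another chain $\Gamma_2$.

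We show that $(X,Y)$ is associated. For increasing sets $A,B$,
$$\mathbb P[A\cap B]-\mathbb P[A]\,\mathbb P[B]=\mathbb P[A\cap B]\,\mathbb P[A^c\cap B^c]-\mathbb P[A\setminus B]\,\mathbb P[B\setminus A].$$
On each chain, $A$ and $B$ are nested. If the last product is nonzero, we may therefore assume that $A\subset B$ on $\Gamma_1$ and $B\subset A$ on $\Gamma_2$. Then $A\setminus B$ meets $\Gamma_2$ in an interval with endpoints $u<v$, and has probability $e\kappa^2(v-u)$.

Both sets contain $(+\infty,z)$ for $z>u$, and neither contains $(z,-\infty)$ for $z<v$. Hence
$$\mathbb P[A\cap B]\,\mathbb P[A^c\cap B^c]\ge\kappa^2e^{v-u}\ge e\kappa^2(v-u)=\mathbb P[A\setminus B].$$
This proves association.

Direct integration gives
$$\mathbb P[X\le Y]=2\ell e\kappa^2,\qquad\mathbb P[X^\circ\le Y^\circ]=(2\ell+1)\kappa^2+O(\kappa^3).$$
Choose a ranking in the goal in which some pair $i\succ j$ is adjacent; any covering pair can be made adjacent. Put $L_i=\arctan X$ and $L_j=\arctan Y+\delta$. Give the other designs distinct constant values outside $[-3,3]$, in the chosen order. An error then occurs exactly when $j$ is ranked above $i$. Let $\delta\downarrow0$, then $\kappa\downarrow0$, then $\ell\to\infty$. ∎

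## 4. Goals that are not partial orders

Call a goal *connected* if any two of its rankings are joined, within the goal, by a sequence of exchanges of adjacent designs. Suppose that correcting an adjacent inversion never turns an acceptable ranking into an unacceptable one. Then the goal is connected, since every member is joined to the true ranking. This applies to all the goals $(r,k,m)$.

**Theorem 4.1.** *For a connected goal $\mathcal G$, exactly one of the following holds.*

*(a) $\mathcal G$ is a partial order goal, and $P\le11P^\circ$ for every associated $L$.*

*(b) For every $\delta\in(0,1)$ there is an associated $L$ with $P=\delta$ and $P^\circ=\delta^2$.*

*Proof.* The two cases exclude each other. In the graph of rankings, two disjoint adjacent exchanges generate a square, and the orders of three consecutive designs form a hexagon. Consider the following properties.

(S) If $\mathcal G$ contains three vertices of a square, it contains the fourth.

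(H) If $\mathcal G$ contains four consecutive vertices of a hexagon, it contains all six.

Suppose that (S) fails. Then some acceptable ranking has two disjoint adjacent pairs such that exchanging either pair is acceptable, but exchanging both is not. Realize this ranking by constants. On an event of probability $\delta$, lower the upper member of each pair to just below its partner. All coordinates are nonincreasing functions of one indicator, so they are associated. We have $P=\delta$. Under independence an error requires both moves, so $P^\circ=\delta^2$.

Suppose that (H) fails, and call the three designs $i,j,l$. Two adjacent vertices of a hexagon share either their first or their last design. Consider the first case. After relabelling, the four orders in which $l$ is not first are acceptable, and $(l,i,j)$ is not. Realize $(i,j,l)$ by constants. On an event of probability $\delta$, lower $i$ and $j$ to just below $l$, keeping $i$ above $j$. Either move alone is acceptable, so again $P=\delta$ and $P^\circ=\delta^2$. The second case is symmetric, with upward moves.

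Suppose finally that (S) and (H) both hold. We use Tits's word property [2, Theorem 3.3.1]. For our graph, it says that any path can be turned into any shortest path with the same endpoints by two kinds of step: deleting a backtrack, and replacing one half of a square or hexagon by the other half. These steps keep a path inside $\mathcal G$. By connectedness, $\mathcal G$ therefore contains every shortest path between two of its members.

Such sets are known to be sets of linear extensions [3]; we recall the argument. Write $i\succ j$ if $i$ precedes $j$ throughout $\mathcal G$. The linear extensions of $\succ$ form a connected set containing $\mathcal G$. If the inclusion were strict, there would be adjacent linear extensions $x\in\mathcal G$ and $x'\notin\mathcal G$. The pair on which they differ is incomparable, so some $y\in\mathcal G$ orders it as $x'$ does. The distance between two rankings is the number of pairs on which they differ. Hence $x'$ lies on a shortest path from $x$ to $y$, a contradiction.

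Thus $\mathcal G$ is the goal of $\succ$, and Theorem 3.2 gives (a). ∎

**Remark 4.1.** Theorem 4.1 concerns arbitrary associated vectors at a fixed time. In case (b) the unperturbed ranking is acceptable, but it need not be the true ranking. For relaxed goals, the next section gives examples built from sample means with the prescribed true ranking.

## 5. Association and goal relaxation

### 5.1. The worst-case error probability

**Lemma 5.1.** *Let $\pi$ be the probability that at least $p$ of finitely many events occur. Let $\pi^\circ$ be the corresponding probability for independent events with the same individual probabilities. Then $\pi^\circ\ge\pi^p/2$.*

*Proof.* Assume $\pi>0$. When at least $p$ events occur, mark the first $p$ of them. Let $v_i$ be the conditional probability that event $i$ is marked. Then $\sum v_i=p$, and event $i$ has probability at least $\pi v_i$.

A sum of independent Bernoulli variables with integer mean has that mean as a median [12]. So independent trials with probabilities $v_i$ give at least $p$ successes with probability at least $1/2$. Retain each success independently with probability $\pi$. The first $p$ successes are all retained with probability $\pi^p$. ∎

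For $s\ge2$, define $\psi(0)=0$ and
$$\psi(\varepsilon)=\begin{cases}\varepsilon^{1/s},&p\ne q,\\[2pt] \varepsilon^{1/s}\big(\log(e/\varepsilon)\big)^{1-1/s},&p=q.\end{cases}$$

**Theorem 5.1.** *Consider a goal $(r,k,m)$ with $s\ge2$.*

*(a) Every associated $L$ satisfies $P\le2es\,\psi(P^\circ)$.*

*(b) For every $\varepsilon\in(0,1)$, some associated $L$ has $P^\circ=\varepsilon$ and $P\ge\psi(\varepsilon)/s$.*

*Proof.* (a) Let $F,G$ be the distribution functions of $a,b$. Define the down-set
$$D=\{(u,v):F^{-1}(u)\le G^{-1}(1-v)\}.$$
Define $F^\circ,G^\circ,D^\circ$ likewise from $L^\circ$. Since $a$ and $b$ are nondecreasing functions of $L$, inequality (1) gives $P\le e|D|$. Also $|D^\circ|=P^\circ=:\varepsilon$.

By Lemma 5.1, $F^\circ\ge F^p/2$ and $1-G^\circ\ge(1-G)^q/2$. A point $(u,v)$ lies in $D$ exactly when some $z$ has $F(z)\ge u$ and $1-G(z)\ge v$. Hence the map $(u,v)\mapsto(u^p/2,v^q/2)$ sends $D$ into $D^\circ$. As $D^\circ$ is a down-set of area $\varepsilon$,
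$$u^pv^q\le4\varepsilon\ \text{ on }D,\qquad\iint_Dpq\,u^{p-1}v^{q-1}\,du\,dv\le4\varepsilon.\tag{8}$$

If $p>q$, the first inequality gives
$$|D|\le(4\varepsilon)^{1/p}\int_0^1v^{-q/p}\,dv\le2s\,\varepsilon^{1/s}.$$
The case $q>p$ is symmetric.

If $p=q=s$, split $D$ along the curve $uv=\delta$ and use the second inequality in (8):
$$|D|\le\delta\log(e/\delta)+\frac{4\varepsilon}{s^2\delta^{s-1}}.$$
Take $\Lambda=\log(e/\varepsilon)$ and $\delta=(\varepsilon/\Lambda)^{1/s}$. Each term is at most $\delta\Lambda=\psi(\varepsilon)$.

(b) Let $U,V$ be independent and uniform on $(0,1)$. Put $L_i=2$ for $i<r$, $L_i=U$ for $r\le i\le m$, and $L_j=-1$ for $j>m+q$.

If $p>q$, put $L_j=\delta$ for the remaining designs. Then $P=\delta$ and $P^\circ=\delta^p$. The case $q>p$ is symmetric.

If $p=q=s$, put $L_j=\min(1,\delta/V)$ for the remaining designs. The vector is associated, and
$$P=\delta\log(e/\delta),\qquad P^\circ=\delta^s\log(e/\delta^s).$$
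Choose $\delta$ so that $P^\circ=\varepsilon$. Since $\delta^s\le\varepsilon$, we get $P\ge(\delta/s)\log(e/\delta^s)\ge\psi(\varepsilon)/s$. ∎

### 5.2. Convergence rates

**Theorem 5.2.** *For the goal $(r,k,m)$, if $L$ is associated at every time, then $H\ge H^\circ/s$. If $s\ge2$, the ratio $H/H^\circ$ can be arbitrarily close to $1/s$, even for sample means driven by one common sequence of normal variables. Thus association is guaranteed to preserve the rate if and only if $r=k=m$.*

*Proof.* The inequality follows from Theorems 3.1 and 5.1.

For its optimality, let $\bar Z_t$ be the mean of $t$ independent standard normal variables, and put $L_i=J_i+\sigma_i\bar Z_t$.

If $p=s$, take $\sigma_i=1$ for $r\le i\le m$ and $\sigma_i=0$ otherwise. An error occurs exactly when all $p$ random estimates fall below $J_{m+q}$. With $\Delta_i=J_i-J_{m+q}$,
$$H=\tfrac12\Delta_r^2,\qquad H^\circ=\tfrac12\sum_{i=r}^m\Delta_i^2 .$$
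Let $J_r-J_m\to0$ with $\Delta_m$ fixed.

If $q=s$, take $\sigma_j=1$ only for $m<j\le m+q$. An error occurs exactly when all these estimates exceed $J_r$, and the same calculation applies. ∎

**Remark 5.1.** The question in [17] is phrased through the Chernoff exponent $\sup_\lambda\{-t^{-1}\log\mathbb Ee^{\lambda(b-a)}\}$. That version also fails. In the example above with $N=3$ and goal $(1,1,2)$, this exponent is at most $\Delta_1^2/2+o(1)$. Under independence it is at least $(\Delta_1+\Delta_2)^2/4$, because $a$ is at least the average of the two good estimates. The second quantity is larger when $\Delta_2$ is close to $\Delta_1$.

### 5.3. Gaussian estimates

**Theorem 5.3.** *Let $L$ be normal with mean $J$ and covariance $\Sigma/t$, where $\Sigma$ is positive definite. The following are equivalent.*

*(a) $H\ge H^\circ$ for every relaxed goal and every $J$ with distinct entries, in any order. Here the good designs are those with the $m$ largest means.*

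*(b) $\sum_{i\ne j}\lambda_i\lambda_j\Sigma_{ij}\le0$ whenever $\sum_i\lambda_i=0$.*

*(c) There are points $z_1,\dots,z_N$ of a Euclidean space with $\Sigma_{ij}=\|z_i-z_j\|^2$ for all $i\ne j$.*

*Proof.* The equivalence of (b) and (c) is Schoenberg's theorem [16]. Let $\Sigma^\circ$ be the diagonal part of $\Sigma$, and put
$$Q_\Sigma(y)=\min_c\,(y-c\mathbf 1)^\top\Sigma^{-1}(y-c\mathbf 1)=\max_{\lambda\perp\mathbf 1}\big(2\lambda^\top y-\lambda^\top\Sigma\lambda\big).$$
By duality, (b) is equivalent to $Q_\Sigma\ge Q_{\Sigma^\circ}$.

The closure of the error set is a finite union of full-dimensional polyhedral cones, and it is invariant under adding multiples of $\mathbf 1$. The Gaussian large deviation principle shows that $2H$ is the minimum of $Q_\Sigma(x-J)$ over this set, and likewise for $H^\circ$. So (b) implies (a).

If (b) fails, choose $y$ with $Q_\Sigma(y)<Q_{\Sigma^\circ}(y)$. After a shift and a small perturbation, its entries are distinct and nonzero, and $\sum_iy_i/\Sigma_{ii}=0$. Take $J=y$, let $m$ be the number of positive entries, and use the goal $(1,N-m,m)$. An error means that every good design is ranked below every other design. Therefore
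$$2H^\circ=\min_c\Big[\sum_{y_i>0}\frac{(y_i-c)_+^2}{\Sigma_{ii}}+\sum_{y_i<0}\frac{(c-y_i)_+^2}{\Sigma_{ii}}\Big].$$
The bracket is convex in $c$ and stationary at $c=0$, so $2H^\circ=Q_{\Sigma^\circ}(y)$. The origin belongs to the closed error set, so $2H\le Q_\Sigma(y)<2H^\circ$. ∎

**Remark 5.2.** A common nonnegative covariance satisfies (c), whereas clusters of similar designs can violate it. Take unit variances, $\Sigma_{12}=0.9$ and $\Sigma_{13}=\Sigma_{23}=0.1$. This vector is associated [15]. For the goal $(1,1,2)$, as $J\to(1,1,0)$, we have $H\to2/7$ and $H^\circ\to1/3$. So the failure does not depend on unequal variances or on perfect correlation.

## 6. Expected misalignment

For a partial order $\succ$, let $\nu$ be the least number of designs whose deletion leaves no violated pair in the ranking of $L$. Define $\nu^\circ$ likewise from $L^\circ$.

**Theorem 6.1.** *If $(L_i,L_j)$ is PQD for every $i\succ j$, then*
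$$\mathbb E\nu\le\Big(6+\frac{9e}4\Big)\mathbb E\nu^\circ.$$

*Proof.* Let $F_i$ be the distribution function of $L_i$, and put $U_i=F_i(L_i)$ and $V_i=1-U_i$. A pair $i\succ j$ is violated exactly when $(U_i,V_j)$ lies in the down-set
$$D_{ij}=\{(u,v):F_i^{-1}(u)<F_j^{-1}(1-v)\}.$$
With $\theta=4/(3e)$, define
$$Q=\inf_{\alpha,\beta\in[0,1]^N}\Big[\theta\sum_i(\alpha_i+\beta_i)+\sum_{i\succ j}\big|D_{ij}\cap\{u>\alpha_i,\ v>\beta_j\}\big|\Big].$$
We compare both expectations with $Q$.

*Upper bound.* Fix $\alpha,\beta$. Delete every design $i$ with $U_i\le3\alpha_i$ or $V_i\le3\beta_i$. Then delete one member of each remaining violated pair. For such a pair, $(U_i,V_j)$ lies in the down-set
$$D'_{ij}=\{(u,v)\in(0,1)^2:(u\vee3\alpha_i,\ v\vee3\beta_j)\in D_{ij}\}.$$
The map $(u,v)\mapsto(\alpha_i+2u/3,\ \beta_j+2v/3)$ sends $D'_{ij}$ into $D_{ij}\cap\{u>\alpha_i,\ v>\beta_j\}$ and multiplies areas by $4/9$. By (1), and since $3=9e\theta/4$,
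$$\mathbb E\nu\le\frac{9e}4\,Q.\tag{9}$$

*A flow.* Divide $(0,1)$ into $n$ equal cells. Build a network with one left node and one right node for each design and each cell. Join the source to each left node, and each right node to the sink, with capacity $\theta/n$. For $i\succ j$, join a left cell of $i$ to a right cell of $j$, with capacity $1/n^2$, if their product lies in $D_{ij}$.

A cut removes some nodes, at cost $\theta/n$ each, and pays for all middle arcs between the remaining nodes. Since each $D_{ij}$ is a down-set, we may take the removed nodes to be the lowest cells of each design. The cells wholly contained in $D_{ij}$ cover all but $O(1/n)$ of its area. So the minimum cut is at least $Q-O(N^2/n)$.

Multiply a maximum flow on the middle arcs by $n^2$. This gives functions $w_{ij}:(0,1)^2\to[0,1]$, vanishing outside $D_{ij}$, such that
$$\sum_j\int w_{ij}(u,v)\,dv\le\theta,\qquad\sum_i\int w_{ij}(u,v)\,du\le\theta,\qquad\sum_{i\succ j}\iint w_{ij}\ge Q-O(N^2/n).$$

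*Lower bound.* In the independent system put
$$W_{ij}=w_{ij}(U_i^\circ,V_j^\circ),\qquad x_{ij}=\frac{W_{ij}}{\sum_{j'}W_{ij'}+\sum_{i'\ne i}W_{i'j}},$$
with $0/0=0$. The matrix $x$ is supported on violated pairs, and its row and column sums are at most one. By integrality of bipartite matching, there are at least $\sum x_{ij}$ violated pairs with distinct first members and distinct second members.

Violation is a transitive relation. So $\mu$ such pairs partition the designs into $N-\mu$ chains, and a set without violations contains at most one design from each chain. Hence $\nu^\circ\ge\sum x_{ij}$.

Given $L_i^\circ$ and $L_j^\circ$, the denominator of $x_{ij}$ has expectation at most $1+2\theta$. By Jensen's inequality, $\mathbb Ex_{ij}\ge\mathbb EW_{ij}/(1+2\theta)$. Letting $n\to\infty$ gives $\mathbb E\nu^\circ\ge Q/(1+2\theta)$. Together with (9), this proves the theorem. ∎

**Corollary 6.1.** *Let $d$ be the size of the symmetric difference between the observed top $k$ and the true top $m$. If $(L_i,L_j)$ is PQD whenever $i\le m<j$, then $\mathbb Ed\le26\,\mathbb Ed^\circ$.*

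*Proof.* Use the order $i\succ j$ for $i\le m<j$. Deleting the symmetric difference removes all violations, so $\nu\le d$.

Let $A$ be the number of good designs among the observed top $k$. Then $m-A$ good designs are ranked below $k-A$ other designs, so $\nu\ge\min(k,m)-A$. Consequently $|k-m|\le d\le|k-m|+2\nu$. Theorem 6.1 gives
$$\mathbb Ed\le|k-m|+(12+9e/2)\,\mathbb E\nu^\circ\le26\,\mathbb Ed^\circ.\qquad∎$$

## 7. Conclusion

The effect of association depends on the form of the goal. When the goal is a partial order, association multiplies the error probability by at most an absolute constant, which tends to $e$ at high confidence. No other connected goal has a bounded factor. For relaxed goals, the worst case divides the convergence rate by $\max(m-r+1,k-r+1)$, so parallel simulation and goal relaxation can work against each other. Expected misalignment remains within an absolute constant of its value under independence.

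Two constants remain undetermined. The best factor valid for all partial orders and all confidence levels lies between $e$ and $11$, and we do not know the best constant in Theorem 6.1. Our results concern fixed run lengths; their extension to sequential elimination of designs is open.

## References

[1] V. Bentkus, On Hoeffding's inequalities, *Ann. Probab.* 32 (2004), 1650–1673.

[2] A. Björner and F. Brenti, *Combinatorics of Coxeter Groups*, Springer, 2005.

[3] A. Björner and M. L. Wachs, Permutation statistics and linear extensions of posets, *J. Combin. Theory Ser. A* 58 (1991), 85–114.

[4] Z. Chi, A. Ramdas and R. Wang, Multiple testing under negative dependence, arXiv:2212.09706.

[5] L. Chollete, V. de la Peña and M. Klass, The price of independence in a model with unknown dependence, *Math. Social Sci.* 123 (2023), 51–58.

[6] L. Dai, Convergence properties of ordinal comparison in the simulation of discrete event dynamic systems, *J. Optim. Theory Appl.* 91 (1996), 363–388.

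[7] L. Dai and C.-H. Chen, Rates of convergence of ordinal comparison for dependent discrete event dynamic systems, *J. Optim. Theory Appl.* 94 (1997), 29–54.

[8] M. Deng, Y.-C. Ho and J.-Q. Hu, Effect of correlated estimation errors in ordinal optimization, *Proc. Winter Simulation Conference*, 1992.

[9] J. D. Esary, F. Proschan and D. W. Walkup, Association of random variables, with applications, *Ann. Math. Statist.* 38 (1967), 1466–1474.

[10] P. Glasserman and P. Vakili, Comparing Markov chains simulated in parallel, *Probab. Engrg. Inform. Sci.* 8 (1994), 309–326.

[11] Y.-C. Ho, R. S. Sreenivas and P. Vakili, Ordinal optimization of DEDS, *Discrete Event Dyn. Syst.* 2 (1992), 61–88.

[12] K. Jogdeo and S. M. Samuels, Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation, *Ann. Math. Statist.* 39 (1968), 1191–1195.

[13] M. Mandel and D. Rodan, Bounding causal effects for ordinal outcomes under positive dependence, arXiv:2606.15754.

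[14] B. L. Nelson and F. J. Matejcik, Using common random numbers for indifference-zone selection and multiple comparisons in simulation, *Management Sci.* 41 (1995), 1935–1945.

[15] L. D. Pitt, Positively correlated normal variables are associated, *Ann. Probab.* 10 (1982), 496–499.

[16] I. J. Schoenberg, Remarks to Maurice Fréchet's article, *Ann. of Math.* 36 (1935), 724–732.

[17] X. Xie, Dynamics and convergence rate of ordinal comparison of stochastic discrete-event systems, *IEEE Trans. Automat. Control* 42 (1997), 586–590. Statement numbers refer to the INRIA report version.
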